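# Worst-case convergence time of finite-memory learning rules with monitoring under delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and La gave a finite-memory learning rule that reaches a pure-strategy Nash equilibrium almost surely in every interdependent game that has one, even when actions and payoff vectors are delayed. For $n$ agents with two actions each and delays of at most $\Delta$, their argument bounds the expected convergence time by $\exp(O(n^2\Delta))$. We show that no fixed finite-memory rule does better in the worst case. Suppose that all agents run the same finite randomized automaton, which observes payoff vectors, does not depend on $n$ or $\Delta$, and converges almost surely under bounded delays in four specific three-agent games. Then, for all large $n$ and $\Delta$, some deterministic delay schedule forces expected time $\exp(\Omega(n^2\Delta))$ in an explicit interdependent game with a unique pure equilibrium.

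Slowly growing memory removes the obstacle. A rule with a timer of $\log_2\log_2(2^n\Delta)+O(1)$ bits, tuned to $n$ and $\Delta$, converges in expected time $\Delta\,2^{O(n)}$ in the same class of two-action games. For three agents whose positive transition probabilities are bounded below, $\Omega(\log\log\Delta)$ bits are necessary even for worst-case expected time $e^{\sqrt\Delta}$.

## 1 Introduction

We study how quickly agents can learn a pure-strategy Nash equilibrium (PSNE) when they update asynchronously and receive outdated information. Pal and La [13] introduced a model of this situation, along with a rule called Reduced Simple Experimentation with Monitoring (RSEM). They proved that RSEM converges almost surely in interdependent games with a PSNE, and that the probability of not having converged decays geometrically.

The geometric ratio in their proof is extremely close to one. The proof waits for about $n$ consecutive stages, in each of which up to $n$ agents make prescribed random choices for about $\Delta$ periods. The resulting bound on the convergence time is $\exp(O(n^2\Delta))$. One might hope to lower it by a finer analysis or a better rule of similar simplicity.

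We prove that neither is possible. The exponent $n^2\Delta$ is optimal, up to a constant factor, among *all* almost surely convergent rules given by one finite automaton that is independent of $n$ and $\Delta$. The automaton need not experiment or best respond in any particular way. It may react to the passage of time, and it starts from an initial state of its own choosing.

The proof uses the convergence of the rule against it. Three agents who must converge in a few small games can be driven into a set of memory states in which they act as a logic gate. The gate errs with probability $e^{-\Omega(\Delta)}$, and once settled it does not err until its input changes. We connect about $n/3$ such gates so that reaching equilibrium requires a triangular pattern of $\Omega(n^2)$ errors.

We then determine how much memory is needed to escape the exponential dependence on $\Delta$. For three agents with two actions, zero-one payoffs and positive transition probabilities of at least $1/4$, the answer is $\Theta(\log\log\Delta)$ bits.

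Section 2 reviews earlier work. Sections 3 and 4 define the games and the delay model. Section 5 describes a rule with a timer, and Section 6 states the results. The proofs are in the appendices.

## 2 Related Literature

Hart and Mas-Colell [6] showed that, without delays, randomization and two periods of recall suffice for uncoupled convergence to a PSNE. The interdependence assumption, and the device of spreading a searching state through payoff changes, appear in Young's trial-and-error learning [14]. Gaveau et al. [3] estimate the convergence times of particular trial-and-error rules. Hart and Mansour [5] proved a $2^{\Omega(n)}$ lower bound for uncoupled dynamics through communication complexity. Their bound allows unlimited memory and involves no delays. Ours restricts memory and feedback, and is superpolynomial in the number of action profiles even for a fixed, sufficiently large $\Delta$.

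The closest work on asynchrony, apart from [13], is by Jaggard et al. [8]. They prove that deterministic, self-independent, bounded-recall dynamics with several limit states can fail to converge, and they list uncoupled dynamics and outdated information among the directions left open. Our bounds concern randomized rules that do converge. Convergence under delays is also known for gradient-type methods in variationally stable and zero-sum games [15, 1]. We know of no earlier lower bound, valid for all finite-memory rules, on the time to reach a PSNE as a function of the delay.

Two of our tools have antecedents elsewhere. Accumulating messages in a channel and releasing them selectively is a standard technique in impossibility proofs for communication protocols [9, 2]. Measuring a long interval with doubly logarithmic memory goes back to Morris [12], and was used in stochastic games in [4].

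## 3 Learning in games

**A. Stage game.** The agents are $\mathcal P=\{1,\dots,n\}$. Agent $i$ has a finite action set $\mathcal A_i$ and a payoff function $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. Its *payoff vector* at $\mathbf a$ is $(U_i(a_i',\mathbf a_{-i});\,a_i'\in\mathcal A_i)$. A game is *interdependent* if, for every $\mathbf a$ and every nonempty $J\subsetneq\mathcal P$, there are $i\notin J$ and $\mathbf a_J'$ with $U_i(\mathbf a'_J,\mathbf a_{-J})\ne U_i(\mathbf a)$.

In a *Boolean game*, $\mathcal A_i=\{0,1\}$ and each agent has a *target* $f_i(\mathbf a_{-i})\in\{0,1\}$. Its payoff is 1 if $a_i=f_i(\mathbf a_{-i})$ and 0 otherwise. The payoff vector is then equivalent to the single bit $f_i$, and every PSNE is strict. All arithmetic on actions is modulo 2.

**B. Three-agent games.** For $v=(u,w)\in\{0,1\}^2$, the game $\Gamma_v$ has targets
$$f_1=a_2+a_3+w,\qquad f_2=a_1,\qquad f_3=a_2+u+w.$$
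Its unique PSNE is $e(v)=(u,u,w)$. The game $\Gamma_*$ has targets
$$f_1=a_2+a_3,\qquad f_2=a_1,\qquad f_3=a_2+a_1.$$
Its PSNEs are $(0,0,0)$ and $(1,1,0)$.

**C. The game $\mathbf G_n$.** For $n\ge9$, let $k=\lfloor n/3\rfloor-1$ and $h=n-3k\in\{3,4,5\}$. There are $k$ *modules* of three agents, with actions $(x_j,y_j,z_j)$, and a *hub* of $h$ agents, with actions $g_1,\dots,g_h$. Module $j$ has the targets of $\Gamma_{(u_j,w_j)}$, where
$$u_j=\prod_{l\ne j}x_l,\qquad w_j=g_1\prod_{l<j}x_l .$$
The target of $g_i$ is $g_{i-1}$ for $i\ge2$. The target of $g_1$ is
$$g_h+g_2\prod_l x_l+1+\sum_l y_l .$$

**Lemma 3.1** *The games $\Gamma_v$, $\Gamma_*$ and $\mathbf G_n$ are interdependent. The game $\mathbf G_n$ has exactly one PSNE, and at it $x_1=\dots=x_k=1$.*

The proof is in Appendix C.

## 4 System model

We use the model of [13] with deterministic delays. A *schedule* specifies the following.

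- Agent $i$ updates at integer times $1=T^i_1<T^i_2<\cdots$.
- The action chosen at $T^i_k$ travels as a *message* on each link $i\to j$ and arrives at an integer time $R^{i,j}_k>T^i_k$. Arrival times on a link are strictly increasing in $k$.
- Agent $j$'s *view* of $i$ is the action in the last message to have arrived. Before the first arrival it is a specified initial view.
- At $T^i_{k+1}$, agent $i$ receives its payoff vector, computed from its views at a specified time in $[T^i_k,T^i_{k+1}]$.

The schedule is *$\Delta$-bounded* if $T^i_{k+1}-T^i_k\le\Delta$ and $R^{i,j}_k-T^i_k\le\Delta$ always. Such schedules satisfy Assumptions A1–A4 of [13]. A schedule is fixed in advance and cannot react to the agents' random choices.

In a Boolean game, a *finite-memory rule* for an agent is a finite randomized automaton with a given initial distribution. Each state is labelled with an action. At each time $t\ge2$ the automaton makes a random transition that depends on its state and its input. The input is the received bit if $t$ is an update time, and a blank symbol $\bot$ otherwise. Transitions on $\bot$ preserve the action. Different agents randomize independently, including at initialization.

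The *convergence time* $T^*$ is the first time at which the action profile is a PSNE and after which it never changes. The agents *converge* if $T^*<\infty$ almost surely.

## 5 Proposed Algorithm

We first recall RSEM, which has two states, Explore (E) and Converged (C). At an update, an agent whose action is not a best reply according to the received vector moves to E. Otherwise, an agent in E stays there with probability $p\in(0,1)$ and moves to C with probability $1-p$, while an agent in C moves to E exactly when the vector differs from the previous one. An agent in E then draws an action from a fixed distribution giving each action probability at least $\delta>0$. An agent in C repeats its action. In Boolean games this is a finite-memory rule.

Our rule, *Experimentation with Holding* (EH), adds a state Hold (H) and a timer with parameter $m$. Every agent starts in E with an arbitrary action, and stores the last payoff vector it received.

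### 5.1 Action updates

At an update, after the state changes below, an agent in E draws an action uniformly at random. An agent in H or C repeats its action.

### 5.2 State dynamics

Divide the times $t\ge2$ into blocks of length $m$. Each agent tosses a fair coin at every time. Its timer *rings* at the end of a block if all $m$ tosses were heads. This takes $2m$ states.

**State Update Rule.** At each time, apply the following in order.

- **S1.** If the timer rings, an agent in E moves to H, and an agent in H moves to C.
- **S2.** At an update, an agent in C moves to E if the new vector differs from the stored one, or if its action is not a best reply according to the new vector.

In Boolean games, EH has $24m$ states, and its positive transition probabilities are at least $1/4$.

## 6 Main results

**Theorem 6.1** *Fix a finite-memory rule such that three agents using it converge in each of the four games $\Gamma_v$ under every bounded schedule. There are constants $c>0$, $n_0$ and $\Delta_0$, depending only on the rule, with the following property. For all $n\ge n_0$ and $\Delta\ge\Delta_0$, there is a $\Delta$-bounded schedule under which $n$ agents using the rule in $\mathbf G_n$ satisfy*
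$$\mathbf P[T^*>t]\ \ge\ (1-e^{-cn})\big(1-e^{-cn^2\Delta}\big)^t\qquad\text{for all integers }t\ge0 .$$
*In particular, $\mathbf E[T^*]\ge(1-e^{-cn})\,e^{cn^2\Delta}$.*

The proof is in Appendix A. By Lemma 3.1, the hypothesis holds for every rule with the convergence guarantee of [13]. Since the inequality holds for all $t$, the geometric ratio in [13, Theorem 6.2] cannot be made smaller than $1-e^{-cn^2\Delta}$, whatever the prefactor.

The matching upper bound is implicit in the proofs of [13]. We record it for comparison.

**Proposition 6.2** *In an interdependent game with a PSNE, under any $\Delta$-bounded schedule, RSEM satisfies*
$$\mathbf P[T^*>1+4(n+2)\Delta s]\le(1-\mu)^s\quad(s=0,1,\dots),\qquad \mu=(p\delta)^{4n(n+1)\Delta}(1-p)^n .$$

Thus, for two-action games and fixed $p$ and $\delta$, the worst-case expected convergence time of RSEM is $\exp(\Theta(n^2\Delta))$. The next two results allow the memory to grow.

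**Theorem 6.3** *Let $m$ be the least integer with $m2^m\ge8n|\mathcal A|\Delta$. In an interdependent game with a PSNE, under any $\Delta$-bounded schedule, EH satisfies*
$$\mathbf E[T^*]\le1+384\,n\,4^{6n}|\mathcal A|^2\,\Delta .$$

This bound is linear in $\Delta$, and is polynomial in $|\mathcal A|$ when every agent has at least two actions. Both upper bounds are proved in Appendix D.

**Theorem 6.4** *Consider three finite-memory rules, which may differ from each other and depend on $\Delta$. Let $S$ be the product of their numbers of states, and suppose that their positive transition probabilities are at least $\gamma\in(0,1/2]$. Put $D=\gamma^{-14700\,S^8}$. If $\Delta\ge D$ and the agents converge in every $\Gamma_v$ under every $\Delta$-bounded schedule, then some $\Delta$-bounded schedule in $\Gamma_*$ gives*
$$\mathbf E[T^*]\ge e^{\Delta/D}/D .$$

**Corollary 6.5** *Consider interdependent three-agent Boolean games with a PSNE, all $\Delta$-bounded schedules, and rules whose positive transition probabilities are at least $1/4$. Worst-case expected convergence time $O(\Delta)$ is achievable with $\log_2\log_2\Delta+O(1)$ bits per agent. Worst-case expected time at most $e^{\sqrt\Delta}$ requires some agent to have $\frac1{24}\log_2\log_2\Delta-O(1)$ bits.*

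These two statements are proved in Appendix E.

## 7 Conclusion

For a fixed finite automaton that observes payoff vectors, almost sure convergence in interdependent games costs $\exp(\Omega(n^2\Delta))$ time in the worst case, and RSEM attains this order in the exponent. A short timer tuned to the system restores linear dependence on the delay. Our lower bounds use at least three agents, one-bit feedback, and schedules tailored to the rule. They do not settle the cases of two agents, observed actions, or identically distributed delays.

## A Proof of Theorem 6.1

We first set up notation that is also used in Appendices B and E.

**Steps.** Fix an integer $M\ge2$, and call time $1+sM$ *step $s$*. In our schedules, agents update only at steps, and each payoff vector is computed one time unit before it is received. At a step $s\ge1$, an agent either *reads* a bit or *idles*. In both cases it has made $M-1$ transitions on $\bot$ since the previous step.

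A message is *delivered at step $s$* if it arrives strictly between steps $s-1$ and $s$. Up to $M-1$ messages can be delivered, in order, on one link at one step. A message sent at step $s$ has *lag* $d$ if it is delivered at step $s+d$. Play is *synchronous* if everyone updates at every step and all lags are 1.

For three agents, let $S$ be the number of joint states. Let $\gamma\in(0,1/2]$ be a lower bound on the positive transition probabilities. Every possible one-step transition of the joint state then has probability at least $\gamma^{3M}$. Let $Z_v$ be the Markov chain of joint states under synchronous play of $\Gamma_v$.

The following lemma is proved in Appendix B.

**Lemma A.1** *Let $M\ge70S^4$, and suppose that the three agents converge in every $\Gamma_v$ under every $M^2$-bounded schedule. There are a step $s^\circ\le66S^4$, a joint state $q^\circ$, and a set $K\ni q^\circ$ of joint states such that:*

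*(i) for every $v$, some schedule up to step $s^\circ$ brings the agents in $\Gamma_v$ to $q^\circ$ at step $s^\circ$ with probability at least $\gamma^{3M^2}$;*

*(ii) $K$ is closed under steps in which each agent reads an arbitrary bit or idles;*

*(iii) for every $v$, each state in $K$ that is recurrent for $Z_v$ has action profile $e(v)$.*

Let $\mathcal R_v$ be the set of states in $K$ that are recurrent for $Z_v$. It is closed under $Z_v$, and can be reached from any state of $K$ in at most $S$ steps. This gives the following.

**Corollary A.2** *From any state in $K$, the probability that $Z_v$ is outside $\mathcal R_v$ after $L$ steps is at most*
$$\varepsilon:=(1-\gamma^{3MS})^{\lfloor L/S\rfloor}.$$

**Days.** Given $L\ge M$, *day* $r\ge0$ consists of steps $2rL,\dots,2rL+L-1$. The next $L$ steps form a *night*, during which everyone idles. On days $r\ge1$, everyone updates at every step.

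A link with constant lag $L$ or $3L$ delivers only at night. Throughout day $r$, it shows the sender's action at the end of day $r-1$ or day $r-2$, respectively. If there is no such day, it shows the initial view.

We now prove the theorem.

**1. The schedule.** Let $P_\bot$ be the rule's transition matrix on input $\bot$. The zero pattern of $P_\bot^{t}$ determines that of $P_\bot^{t+1}$, so these patterns are eventually periodic. Choose $M\ge70S^4$ to be a multiple of the period, with $M-1$ in the periodic range. Then, for every $L$,
$$P_\bot^{M-1}\ \text{ and }\ P_\bot^{(L+1)M-1}\ \text{ have the same zero pattern.}\tag{1}$$

Put $L=\lfloor\Delta/(2M)\rfloor$. For large $\Delta$ we have $L\ge M$ and $\varepsilon\le\min\{1/9,e^{-c_1\Delta}\}$, where $c_1>0$ depends only on the rule.

Call each module, and the hub, a *group*. All links between different groups have lag $L$ and initial view 0. On day 0, every module therefore faces $\Gamma_{(0,0)}$. Within each module, use the schedule of Lemma A.1(i) for $v=(0,0)$. Then deliver all outstanding internal messages at step $s^\circ+1$, and play synchronously for the rest of the day. The hub plays synchronously on day 0. On later days, all links within groups have lag 1. This schedule is $\Delta$-bounded.

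Let $x_j(r)$ denote the value of $x_j$ at the end of day $r$. On day $r\ge1$, module $j$ follows the chain $Z_{v_j(r)}$. Here $v_j(r)=(u_j(r),w_j(r))$ is computed from the actions at the end of day $r-1$. Set $v_j(0)=(0,0)$.

**2. Good modules.** Call a module *good* if it ends day 0 in $\mathcal R_{(0,0)}$. The modules are good independently, each with probability at least $\pi:=\gamma^{3M^2+3MS}$. By the Chernoff bound, with probability at least $1-e^{-\pi k/8}$ there are at least $\ell+1:=\lceil\pi k/2\rceil$ good modules. For large $n$, we have $\ell\ge c_2n$ with $c_2>0$ depending only on the rule.

Condition on any such history of day 0. Relabel the first $\ell+1$ good modules as $1,\dots,\ell+1$, preserving their order. They remain in $K$ forever, and $x_j(0)=0$ for each of them.

Say that module $j$ *fails* on day $r$ if it ends that day outside $\mathcal R_{v_j(r)}$. No good module fails on day 0. For good modules and $r\ge1$, we have three facts.

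- **(F1)** Given the history up to the end of day $r-1$, the modules fail on day $r$ independently, each with probability at most $\varepsilon$. This is Corollary A.2.
- **(F2)** If module $j$ does not fail on day $r$, then $x_j(r)=u_j(r)$. This is Lemma A.1(iii).
- **(F3)** If module $j$ does not fail on day $r-1$ and $v_j(r)=v_j(r-1)$, then it does not fail on day $r$. Indeed, by (1), a night followed by the first step of a day has the same possible outcomes as one step of $Z_{v_j(r)}$, and $\mathcal R_{v_j(r)}$ is closed under that chain.

**3. Convergence requires a triangle of failures.** Let $\rho\in\{1,2,\dots,\infty\}$ be the first day with $x_1(\rho)=\dots=x_\ell(\rho)=1$. Both $u_{\ell+1}$ and $w_{\ell+1}$ contain the factor $x_1\cdots x_\ell$. Hence $v_{\ell+1}(r)=(0,0)$ for all $r\le\rho$. By (F3) and (F2), $x_{\ell+1}(r)=0$ for all $r\le\rho$.

This has two consequences. First, by Lemma 3.1, no day $r\le\rho$ ends at the PSNE. Therefore $\rho>t$ implies $T^*>t$. Second, $u_j(r)=0$ for $j\le\ell$ and $r\le\rho$. By (F2),
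$$x_j(r)=1\ \Longrightarrow\ j\text{ fails on day }r\qquad(j\le\ell,\ r\le\rho).\tag{2}$$

Define a *witness ending on day $r_\ell$* to be a sequence $1\le r_1<\dots<r_\ell$ such that:

- (a) for each $j$, modules $1,\dots,j$ all fail on day $r_j$;
- (b) for each $j\ge2$, module $j$ fails on every day $r$ with $r_{j-1}+2\le r<r_j$.

We claim that if $\rho<\infty$, some witness ends on day $\rho$. Take $r_\ell=\rho$, for which (a) holds by (2). Suppose that $r_j\le\rho$ has been chosen, with $j\ge2$. Let $s\ge1$ be the first day of the unbroken sequence of failures of module $j$ that contains day $r_j$.

By (F3), $v_j(s)\ne v_j(s-1)$. Since $u_j=0$ on both days, one of $w_j(s)$ and $w_j(s-1)$ equals 1. As $w_j(0)=0$, this gives a day $r_{j-1}\in\{s-1,s-2\}$, with $r_{j-1}\ge0$, at whose end $x_1=\dots=x_{j-1}=1$. Since $x_1(0)=0$, we have $r_{j-1}\ge1$. Condition (a) for $j-1$ follows from (2), and condition (b) for $j$ follows from $s\le r_{j-1}+2$. This proves the claim.

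**4. Counting witnesses.** By (F1), we can couple the failure indicators with independent Bernoulli$(\varepsilon)$ variables $\xi_{j,r}$ that dominate them. Let $W_r$ be the event that the $\xi$'s contain a witness ending on day $r$.

A sequence with gaps $d_j=r_j-r_{j-1}$ prescribes
$$\frac{\ell(\ell+1)}2+\sum_{j=2}^{\ell}(d_j-2)^+$$
distinct failures. Since $\sum_{d\ge1}\varepsilon^{(d-2)^+}\le3$ and $\varepsilon\le1/9$,
$$\mathbf P[W_r]\le3^{\ell}\varepsilon^{\ell(\ell+1)/2}\le\varepsilon^{\ell^2/2}\le e^{-c_1c_2^2n^2\Delta/2}.$$

The complements of the $W_r$ are decreasing events of independent variables. By Harris's inequality [7], the probability of their intersection is at least the product of their probabilities. Thus, given the history of day 0,
$$\mathbf P[\rho>t]\ge\mathbf P\Big[\bigcap_{r=1}^tW_r^c\Big]\ge\big(1-e^{-c_1c_2^2n^2\Delta/2}\big)^t .$$
Multiplying by $1-e^{-\pi k/8}$ and taking $c$ small enough proves the tail bound. Summing over $t$ gives the bound on the mean. ∎

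## B Proof of Lemma A.1

A *run* is a finite sequence of joint states at consecutive steps, together with each agent's input at each step, in which every transition is possible. We start all runs from a joint initial state of probability at least $1/S$.

A run is *realizable in $\Gamma_v$* if some schedule supplies exactly its inputs as long as the agents follow it. Under that schedule the run occurs with positive probability. We build a single run that is realizable in all four games, using a different schedule for each.

To *release* a run means to deliver all outstanding messages at the next step and play synchronously from then on. Every run below has at most $67S^4$ steps, so no link carries more than $M-1$ messages before the release. The resulting schedule is therefore valid and $M^2$-bounded, and the agents converge under it.

The links $1\to2$, $2\to3$ and $3\to1$ form the *ring*. The other links always have lag 1. A *flip* is a change in an agent's action. The *reserve* of a ring link is the number of its undelivered messages that report a flip.

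Consecutive flips carry opposite actions. If the reserve is at least two, delivering the messages through the first flip, or through the second, sets the view to whichever value we want. In every $\Gamma_v$, changing the view on an agent's incoming ring link changes its target. We obtain:

> **(R)** In every $\Gamma_v$, an agent can be made to read any prescribed bit at the next step, at a cost of at most two units of reserve on its incoming ring link.

**Stage 1: creating a reserve.** Consider the auxiliary chain in which, at each step, agent 1 reads $a_2+1$, agent 2 reads $a_1$, and agent 3 reads 0. Here $\mathbf a$ is the profile at the previous step.

Every path of this chain is realizable in every $\Gamma_{(u,w)}$. Give the links between agents 1 and 2 lag 1, and withhold all messages on $3\to1$ and $2\to3$. Let agent 1's initial view of agent 3 be $1+w$, and let agent 3's initial view of agent 2 be $u+w$.

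We claim that, from the current state of the run, some path of the auxiliary chain leads to a flip by agent 2 or agent 3. Suppose not, and let $b_2,b_3$ be their current actions. Choose $w=1+b_3$ and $u=w+b_2$. The two initial views are then $b_3$ and $b_2$.

Release the run in $\Gamma_{(u,w)}$. The release does not change these two views, so by induction the agents continue to follow the auxiliary chain forever. In particular, $a_3=b_3\ne w$ forever. This contradicts convergence to $e(u,w)$ and proves the claim.

A shortest path to such a flip has at most $S$ steps. Append $2(3S)^3$ such paths in succession. After at most $54S^4$ steps, some agent $j\in\{2,3\}$ has flipped at least $(3S)^3$ times. Its outgoing ring link has been withheld throughout, so that link has reserve at least $(3S)^3$.

**Stage 2: passing the reserve around the ring.** From now on, we deliver messages on ring links only when applying (R) or releasing.

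At any point of the construction, each agent $i$ has a possible path to a flip along which it reads a bit at every step. Otherwise, choose $v$ such that coordinate $i$ of $e(v)$ differs from its current action, and release the run in $\Gamma_v$. The agent would never flip, contradicting convergence.

A shortest such path has at most $S$ steps. By (R), we can append it to the run while the other agents idle, at a cost of at most $2S$ units of reserve. The extended run is still realizable in every $\Gamma_v$.

Read agent indices modulo 3. Make agent $j+1$ flip $(3S)^2$ times, and then make agent $j+2$ flip $3S$ times. The three ring links now have reserves of at least
$$27S^3-18S^3,\qquad 9S^2-6S^2,\qquad 3S,$$
each of which is at least $2S$. The length of the run is
$$s^\circ\le54S^4+9S^3+3S^2\le66S^4 .$$

Let $q^\circ$ be its last state. Under the realizing schedule, the run has probability at least $S^{-1}\gamma^{198MS^4}\ge\gamma^{3M^2}$. This proves (i).

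**Stage 3: the set $K$.** Let $K$ consist of all joint states reachable from $q^\circ$ by steps in which each agent reads an arbitrary bit or idles. Then (ii) holds by definition.

Every $q\in K$ is reachable from $q^\circ$ in at most $S$ steps. Since each ring link has reserve at least $2S$, (R) extends the run to $q$, realizably in every $\Gamma_v$. After a release in $\Gamma_v$, the joint state follows $Z_v$ from $q$. If $q$ is recurrent, it is almost surely visited infinitely often. Convergence then forces its action profile to be $e(v)$, which proves (iii). ∎

## C Proof of Lemma 3.1

Each three-agent game, each module, and the hub has a ring in which changing only an agent's predecessor changes that agent's target. This proves interdependence of $\Gamma_v$ and $\Gamma_*$. In $\mathbf G_n$, it handles every set $J$ that splits a group.

Suppose instead that $J$ is a nonempty proper union of groups. If the hub is outside $J$, then $J$ can change some $y_l$, and with it the target of $g_1$. If the hub is in $J$, let $j$ be the first module outside $J$. Then $J$ controls $g_1,x_1,\dots,x_{j-1}$. It can therefore change $w_j$, and with it the target of $x_j$.

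At a PSNE, module $j$ plays $(u_j,u_j,w_j)$. Hence $x_j=y_j=\prod_{l\ne j}x_l$, so the $x_j$ are all 0 or all 1. All hub agents play a common action $g$. If the $x_j$ are 0, the target of $g_1$ is $g+1$, which is impossible. If they are 1, that target is $1+k$. This forces $g=1+k$ and $z_j=g$ for all $j$, and the resulting profile is a PSNE. ∎

## D Proofs of Proposition 6.2 and Theorem 6.3

A *round* is an interval $(t,t+4\Delta]$ with $t\ge1$. Every agent updates by $t+\Delta$, and those messages arrive by $t+2\Delta$. Every agent also updates in $(t+2\Delta,t+3\Delta]$, and once more by $t+4\Delta$. Hence:

> **(O)** The last vector that an agent receives in a round, and every later one, is computed from actions chosen after the round began.

Call the system *absorbed* if all agents are in C at a PSNE, and all stored vectors, current views and information in transit agree with that PSNE. Under either rule, no action changes after absorption. Fix a PSNE $\mathbf a^\star$, and let $J$ denote the current set of agents in E.

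**Proof of Proposition 6.2.** We follow the argument of [13]. Let $\mathbf a'$ agree with the current profile outside $J$. A round is *steered to $\mathbf a'$* if no agent leaves E and every agent in E chooses $a'_i$ at each update. This has conditional probability at least $(p\delta)^{4n\Delta}$. By (O), all stored vectors at the end of such a round are those of $\mathbf a'$.

Starting from any history, steer one round to the current profile. If $J$ is then empty, the system is absorbed. Otherwise, while $J\ne\mathcal P$, interdependence provides a change of actions within $J$ that alters the vector of an agent outside $J$. Steering to that profile enlarges $J$. After at most $n-1$ such rounds, $J=\mathcal P$.

Steer one more round to $\mathbf a^\star$. In the following round, with probability $(1-p)^n$, every agent moves to C at its first update, and the system is absorbed. Thus every block of $n+2$ rounds leads to absorption with conditional probability at least $\mu$. ∎

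**Proof of Theorem 6.3.** Divide the times $t\ge2$ into *windows* of length $W=m2^m$. By the choice of $m$,
$$8n|\mathcal A|\Delta\le W\le32n|\mathcal A|\Delta .$$
In a window, a timer stays silent with probability $(1-2^{-m})^{2^m}\ge1/4$. It rings exactly once with probability $(1-2^{-m})^{2^m-1}\ge1/4$. These events are independent across agents and windows, and independent of the action draws.

Start from any history at a window boundary, and condition on the following pattern in the next six windows. The pattern has probability at least $4^{-6n}$.

| Window | Timers that ring, each exactly once |
|---|---|
| 1 | those of the agents in H at the start |
| 2 and 3 | none |
| 4 | all |
| 5 | none |
| 6 | all |

After window 1, nobody is in H. During window 2, the set $J$ can only grow, and agents outside it keep their actions. Consider a round in this window that starts at profile $\mathbf a$.

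If $J=\emptyset$, then either $J$ grows in the round or, by (O), the system is absorbed.

If $\emptyset\ne J\ne\mathcal P$, interdependence gives an agent $i\notin J$ whose vector at $(\mathbf a_J',\mathbf a_{-J})$ is not constant in $\mathbf a'_J$. Choose $\mathbf a'_J$ so that this vector differs from the one currently stored by $i$. By (O), the last vector that $i$ receives in the round is computed from fresh uniform actions of the agents in $J$, drawn at times fixed by the schedule. These actions equal $\mathbf a'_J$ with probability at least $1/|\mathcal A|$. In that event, either another agent has entered E, or $i$ has seen its vector change and entered E. In both cases $J$ grows.

Consequently, in the absence of rings, the expected number of rounds until absorption or $J=\mathcal P$ is at most $n|\mathcal A|$. Window 2 contains at least $2n|\mathcal A|$ rounds. By Markov's inequality, one of the two outcomes occurs in it with probability at least $1/2$.

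Suppose that $J=\mathcal P$. Each agent moves to H in window 4, holding an action drawn in window 3 or 4. The held profile is $\mathbf a^\star$ with probability $1/|\mathcal A|$. In that case, by (O), all agents store the vectors of $\mathbf a^\star$ by the end of window 5. In window 6 they move to C and stay there.

Every block of six windows therefore leads to absorption with conditional probability at least $4^{-6n}/(2|\mathcal A|)$. Hence $\mathbf E[T^*]\le1+12W4^{6n}|\mathcal A|$, which gives the stated bound. ∎

## E Proofs of Theorem 6.4 and Corollary 6.5

Take $M=70S^4$, so that $D=\gamma^{-3M^2}\ge6M^2$. Since $\Delta\ge D$, Lemma A.1 applies. Use days of length $L=\lfloor\Delta/(3M)\rfloor$, and note that $L\ge\Delta/(6M)\ge M$.

In $\Gamma_*$, while agent 3's view of agent 1 is $u$, the agents receive exactly the feedback of $\Gamma_{(u,0)}$. Let $x(0)$ be agent 1's action in $q^\circ$. Give the link $1\to3$ lag $3L$ and initial view $\bar u=1+x(0)$.

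On day 0, use the schedule of Lemma A.1(i) for $v=(\bar u,0)$ on the other links, and deliver their outstanding messages at step $s^\circ+1$. Let everyone idle from that step until day 1. On later days, those links have lag 1. This schedule is $\Delta$-bounded.

With probability at least $1/D$, the agents reach $q^\circ$ at step $s^\circ$, and then remain in $K$. Let $x(r)$ be agent 1's action at the end of day $r$. On day $r\ge1$, the agents follow $Z_{(u(r),0)}$, where $u(1)=\bar u$ and $u(r)=x(r-2)$ for $r\ge2$.

By Corollary A.2, $x(r)=u(r)$ with conditional probability at least $1-\varepsilon$. If this holds on days $1,\dots,t$, then $x(0),x(1),\dots,x(t)$ alternate. Agent 1 then changes its action during day $t$, so $T^*>t$. It follows that
$$\mathbf P[T^*>t]\ge(1-\varepsilon)^t/D,\qquad\text{and so}\qquad\mathbf E[T^*]\ge\frac1{D\varepsilon}.$$
Finally, $\lfloor L/S\rfloor\ge\Delta/(12MS)$ and $12MS\,\gamma^{-3MS}\le\gamma^{-15MS}\le D$. Hence $\varepsilon\le e^{-\Delta/D}$, which proves Theorem 6.4.

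For the corollary, EH with $n=3$ has $24m=O(\log\Delta)$ states, and Theorem 6.3 gives the upper bound.

Conversely, suppose that each agent has at most $2^b$ states and the worst-case expected time is at most $e^{\sqrt\Delta}$. Then the agents converge in every $\Gamma_v$ under every $\Delta$-bounded schedule. If $D\le\Delta^{1/3}$, Theorem 6.4 gives
$$\mathbf E[T^*]\ge\Delta^{-1/3}e^{\Delta^{2/3}},$$
which exceeds $e^{\sqrt\Delta}$ for large $\Delta$. Hence $D>\Delta^{1/3}$. With $\gamma=1/4$ and $S\le2^{3b}$, this yields $29400\cdot2^{24b}>\frac13\log_2\Delta$, as required. ∎
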